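# On the faces of the copositive cone and their moduli

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that, up to linear isomorphism and over all orders, the faces of copositive cones are exactly the linear sections of copositive cones. Every section of $\mathcal{COP}^n$ is isomorphic to a face of $\mathcal{COP}^N$ with $N=O(n^2)$, and this order of growth is optimal. We then determine the families in which faces occur. Let $S_\mathcal{E}$ be the set of copositive matrices with extended minimal zero support set $\mathcal{E}$. Up to normalization and homeomorphism, these sets are the solution sets of systems of polynomial equations and one strict copositivity constraint, with rational coefficients and affine along the faces. In particular, every semi-algebraic set defined over $\mathbb{Q}$ is the moduli space of the faces of some type $\mathcal{E}$. Deciding whether $S_\mathcal{E}\neq\emptyset$ is polynomial-time equivalent to deciding sentences with a real existential and a Boolean universal block of quantifiers, with polynomials given by skew circuits. Three questions of Hildebrand on the sets $S_\mathcal{E}$ are answered in the negative.

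**Keywords:** copositive matrix, minimal zero, facial structure, universality, computational complexity

## 1 Introduction

The *copositive cone* $\mathcal{COP}^n$ consists of the real symmetric $n\times n$ matrices whose quadratic form is nonnegative on $\mathbb{R}^n_+$. A wide range of non-convex problems become linear over this cone [9], which motivates the study of its faces. Its extreme rays have been classified for $n\le 6$ [1, 10].

Dickinson and Hildebrand [8] computed the minimal face of a copositive matrix from its minimal zeros, see also [16]. Hildebrand [13] then grouped the faces into finitely many sets $S_\mathcal{E}$, indexed by the *extended minimal zero support set* $\mathcal{E}$, and proved that each $S_\mathcal{E}$ is open in an algebraic set. For $n=6$ the main sets of extremal matrices are worked out in [14]. In [13, Section 4] it is asked whether the $S_\mathcal{E}$ are irreducible or even manifolds, whether they satisfy the frontier condition, and whether they stratify the cone. Criteria for $S_\mathcal{E}\ne\emptyset$ and a parallel theory for the completely positive cone are also proposed there.

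In this paper we determine which faces and which sets $S_\mathcal{E}$ exist when the order is allowed to grow.

- Every linear section of $\mathcal{COP}^n$ is isomorphic to a face of $\mathcal{COP}^N$, and the least order $N$ which serves for all sections is $\Theta(n^2)$ (Theorem 4.1). Thus all pointed polyhedral and spectrahedral cones are faces.
- After normalization, each $S_\mathcal{E}$ with its partition into faces is described by what we call a copositive system (Corollary 2.4), and every such system occurs (Theorem 5.1). Zero supports of cardinality at most three suffice. The faces of one type can be parameterized by any semi-algebraic set defined over $\mathbb{Q}$ (Corollary 5.2). The openness theorem of [13] has an exact converse, even for extremal matrices (Corollary 5.3).
- Non-emptiness of $S_\mathcal{E}$ is polynomial-time equivalent to the truth of sentences $\exists t\in\mathbb{R}^d\ \forall b\in\{0,1\}^k\ \varphi$, with polynomials given by skew circuits (Theorem 6.1). It is hence hard both for $\exists\mathbb{R}$ and for $\Sigma_2^p$.

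The models for such results are the theorem of Billera and Sarangarajan on faces of travelling salesman polytopes [4], and the universality theorems of Mnëv [17] and Richter-Gebert [19]. From the latter we take the idea of breaking polynomials into single operations. They reproduce basic semi-algebraic sets up to stable equivalence, whereas here the sets are reproduced up to homeomorphism and need not be basic. Our main tool, Lemma 3.1, builds on the $\{-1,0,1\}$ matrices of Hoffman and Pereira [15]. The orders it produces are large, and we do not look for the smallest counterexamples.

Section 2 gives a global description of $S_\mathcal{E}$, and Section 3 contains the construction. We apply it to single faces in Section 4, to the sets $S_\mathcal{E}$ in Section 5, and to non-emptiness in Section 6. The questions from [13] are answered in Section 5.1. Section 7 collects open problems.

### 1.1 Notations and definitions

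We write $\mathcal{S}^n$ for the space of symmetric matrices, $A_I$ for a principal submatrix, $e_i$ for the basis vectors, $\mathbf 1$ for their sum, and $\Delta$ for the standard simplex. A *section* of $\mathcal{COP}^n$ is its intersection with a linear subspace.

A *zero* of $A\in\mathcal{COP}^n$ is a vector $u\ge0$, $u\neq0$, with $u^TAu=0$. A copositive matrix without zeros is *strictly copositive*. A zero is *minimal* if its support is minimal under inclusion. Put $\operatorname{comp}u=\{j\mid (Au)_j=0\}$. For a collection $\mathcal{E}=\{(I_\alpha,J_\alpha)\}$ of pairs of index sets, $S_\mathcal{E}$ is the set of copositive matrices for which the pairs $(\operatorname{supp}u,\operatorname{comp}u)$ of the minimal zeros make up $\mathcal{E}$.

Let $S^1_\mathcal{E}$ consist of the matrices in $S_\mathcal{E}$ with unit diagonal. If no $I_\alpha$ is a singleton, then diagonal scaling identifies $S_\mathcal{E}$ with $S^1_\mathcal{E}\times\mathbb{R}^n_{>0}$.

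We use the following known facts.

**(F1)** If $u$ is a zero of $A$, then $Au\ge0$ [3]. Hence $\{B\in\mathcal{COP}^n\mid (Bu)_J=0\}$ is a face whenever $u\ge0$ and $\operatorname{supp}u\subset J$.

**(F2)** Every zero is a sum of minimal zeros. If $u$ is a minimal zero with support $I$, then $u_I$ spans the kernel of $A_I$ [11, Corollary 3.4, Lemma 3.7].

**(F3)** If $A\in S_\mathcal{E}$ has minimal zeros $u^\alpha$, then its minimal face spans the space $\{B\mid (Bu^\alpha)_{J_\alpha}=0\ \forall\alpha\}$ [8, Theorem 17]. The relative interior of this face lies in $S_\mathcal{E}$ [13, Lemma 3.4].

By (F3), two matrices in $S_\mathcal{E}$ have the same minimal face if and only if they have the same minimal zeros. We therefore define the *moduli space* $\mathcal{M}_\mathcal{E}$ as the set of tuples $(u^\alpha)$ of minimal zeros $u^\alpha\in\Delta$ of matrices in $S^1_\mathcal{E}$. Its points correspond to the faces whose relative interior meets $S^1_\mathcal{E}$.

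## 2 A global description of $S_\mathcal{E}$

Given non-empty index sets $I_\alpha$, call an index set *free* if it contains none of them. The following reduction is close to the one behind Dickinson's certificate of copositivity [7].

**Lemma 2.1.** *Let $A\in\mathcal{S}^n$, and let $u^\alpha\ge0$ have supports $I_\alpha$ and satisfy $Au^\alpha\ge0$. For every $x\ge0$ there is $r\ge 0$ with free support such that $x^TAx\ge r^TAr$.*

*Proof.* As long as the support contains some $I_\alpha$, subtract the largest multiple of $u^\alpha$ which keeps the vector nonnegative. Each step shrinks the support. We end with $x=r+z$, where $r,z,Az\ge0$ and $r$ has free support. Then $x^TAx-r^TAr=(2r+z)^TAz\ge0$. □

**Lemma 2.2.** *Suppose that $\emptyset\ne I_\alpha\subset J_\alpha$, and $I_\alpha\not\subset I_\beta$ for $\alpha\neq\beta$. A symmetric matrix $A$ is in $S_\mathcal{E}$ if and only if*

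1. *there are $u^\alpha\in\Delta$ with support $I_\alpha$ such that $(Au^\alpha)_j$ is zero for $j\in J_\alpha$ and positive otherwise, and*
2. *$A_I$ is strictly copositive for every non-empty free set $I$.*

*Proof.* Necessity follows from (F1) and (F2). Conversely, the conditions make $A$ copositive by Lemma 2.1. Each $u^\alpha$ is a zero, and no zero has free support. Hence the minimal zeros are the positive multiples of the $u^\alpha$. □

**Definition 2.3.** A *copositive system* consists of a vector $G(p,q)$ and a symmetric matrix $M(p,q)$, whose entries are polynomials with rational coefficients in $p\in\mathbb{R}^d$, $q\in\mathbb{R}^e$ and are affine in $q$. Its *solution set* and its *fibres* are
$$T=\{(p,q)\in(0,1)^{d+e}\mid G(p,q)=0,\ M(p,q)\text{ is strictly copositive}\},\qquad T_p=T\cap(\{p\}\times\mathbb{R}^e).$$

The functional $\ell(A)=\operatorname{tr}A+\mathbf 1^TA\mathbf 1$ is positive on $\mathcal{COP}^n\setminus\{0\}$, so $\ell=1$ defines a compact base of the cone.

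**Corollary 2.4.** *Every non-empty set $S_\mathcal{E}\cap\{\ell=1\}$ is homeomorphic to the solution set of a copositive system. The fibres correspond affinely to the relative interiors of the faces of the base.*

*Proof.* Let $p$ list the positive entries of the vectors $u^\alpha/2$. Let $q$ list the entries of $A$, moved into $(0,1)$ by a rational affine map. Let $G$ express the equations in Lemma 2.2 and $\ell(A)=1$. Let $M$ be the direct sum of the matrices $A_I$ with $I$ free and of the scalars $(Au^\alpha)_j$, $j\notin J_\alpha$. By (F2), $p$ is a continuous function of $A$. The last claim follows from (F3). □

## 3 Encoding constraints by zeros

We first show that signs of entries and equalities between entries can be enforced by zeros, at a linear cost in the order.

Let $V$ be a finite set, and assign a sign $\Sigma_{kc}\in\{-,0,+\}$ to each two-element subset $\{k,c\}\subset V$. A *tie* consists of two disjoint such subsets of sign $-$, and we fix $t$ ties. Let $\mathcal{L}$ be the space of symmetric matrices $C$ indexed by $V$ which have constant diagonal, vanish where $\Sigma$ does, and have equal entries at the two positions of each tie. Let $\mathcal{K}$ be the cone of copositive $C\in\mathcal{L}$ with $\Sigma_{kc}C_{kc}\ge0$ for all $k\ne c$.

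**Lemma 3.1.** *There are $N\le20|V|+30t$ and a linear map $\Phi:\mathcal{L}\to\mathcal{S}^N$ such that $\Phi(C)$ has constant diagonal, $\Phi(C)_V=C$, and the following holds.*

*(a) $\Phi(\mathcal{K})$ is a face of $\mathcal{COP}^N$.*

*(b) Let $\mathcal{E}_0$ be a collection on $V$ in which no $I_\alpha$ is one of the two subsets of a tie. Then one can compute in polynomial time a collection $\mathcal{E}$ such that*
$$S^1_\mathcal{E}=\Phi\big(\{C\in S^1_{\mathcal{E}_0}\cap\mathcal{L}\mid \operatorname{sign}C_{kc}=\Sigma_{kc}\ \forall k\ne c\}\big).$$
*For these $C$, the minimal zeros of $\Phi(C)$ are those of $C$ and the positive multiples of $e_v+e_{v'}$, where $vv'$ runs over the edges of a fixed connected graph on all $N$ indices.*

*Proof. The graph.* For each tie $\{k_0,c_0\},\{k_4,c_4\}$ add paths $k_0k_1\dots k_4$ and $c_0c_1\dots c_4$ with new inner vertices. Call $\{k_i,c_i\}$, $i=1,2,3$, the *rungs* of the tie. Add $|V|-1$ more paths of length 4 which link the elements of $V$ in a chain. This gives a connected graph $\Gamma_0$. At each vertex $v$ of $\Gamma_0$ attach a pentagon $vv^1v^2v^3v^4$ with four new vertices. The resulting graph $\Gamma$ has no triangles and has $N\le 20|V|+30t$ vertices.

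A *cell* is an unordered pair of possibly equal vertices. A *core cell* consists of two distinct elements of $V$. Cells $\{v,w\}$ and $\{v',w\}$ are *neighbours* if $vv'$ is an edge. Let $C\in\mathcal{L}$ have diagonal entries $\tau$. We call the following cells *negative* and give them weights:

- the edges, with weight $\tau$;
- the core cells $\{k,c\}$ of sign $-$, with weight $-C_{kc}$;
- the rungs, with the weight of the core cells in their tie.

*The map.* We claim that a neighbour of a negative cell is neither negative nor a core cell, and that negative cells with a common neighbour have equal weights.

The two vertices of a neighbour of an edge are at distance 0 or 2. Those of a core cell or rung are at distance at least 4, and those of its neighbours at distance at least 3. So we need only consider core cells and rungs. A neighbour of a core cell has exactly one vertex in $V$. A neighbour of a rung shares with it a vertex outside $V$, and this vertex lies in no other rung. This proves the first assertion.

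Now let $\{v,w\}$ be a common neighbour of two distinct core cells or rungs. They cannot be $\{v',w\}$ and $\{v'',w\}$, since rungs are disjoint from each other and from $V$, and no two elements of $V$ are at distance 2. So they have the form $\{v',w\}$, $\{v,w'\}$ with edges $vv'$, $ww'$. As $V$ spans no edge, one of them is a rung $\{k_i,c_i\}$. The other consists of a vertex $k_{i\pm1}$ and a vertex $c_{i\pm1}$, and hence belongs to the same tie. The claim follows.

Define $\Phi(C)$ to be $C$ on $V$, $-\omega$ on a negative cell of weight $\omega$, $+\omega$ on the neighbours of that cell, and zero elsewhere. Call the neighbours of negative cells and the core cells of sign $+$ *positive*. Call a cell *null* if it is neither negative nor positive.

*The equations.* Consider the system
$$B_{vw}+B_{v'w}=0\quad\text{for all neighbours }\{v,w\},\{v',w\}\text{ of which one is negative or both are null.}\tag{1}$$
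It is satisfied by $\Phi(\mathcal{L})$. Conversely, let $B$ be a solution. Its diagonal is constant because $\Gamma$ is connected. In a tie, the cells $\{k_i,c_i\}$ and $\{k_{i+1},c_{i+1}\}$ have a common neighbour, so all five cells $\{k_i,c_i\}$ carry the same entry. To obtain $B_V\in\mathcal{L}$ and $B=\Phi(B_V)$ it remains to show that $B$ vanishes on the null cells.

No cell within one pentagon is null. Let $v\in\Gamma_0$, and let $w$ lie outside the pentagon of $v$. By the definitions, $\{v^2,w\}$ and $\{v^3,w\}$ are null, and so are $\{v^1,w\}$ and $\{v^4,w\}$ unless $\{v,w\}$ is negative. If $\{v,w\}$ is null, then by (1) column $w$ of $B$ alternates in sign around the pentagon, and hence vanishes on it.

The remaining null cells have the form $\{v^i,w^j\}$ with $v\ne w$ in $\Gamma_0$. Since $\{v,w^2\}$ is null, we have just seen that $B_{v^iw^2}=0$. The cells $\{v^i,w^j\}$, $j=1,\dots,4$, are all null, so (1) makes $B$ vanish on each. Thus the solution space of (1) is $\Phi(\mathcal{L})$.

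*Proof of (a).* By (F1), applied to the vectors $e_v+e_{v'}$, the copositive solutions of (1) form a face. We show that $A=\Phi(C)$ is copositive exactly if $C\in\mathcal{K}$. We have
$$C_{kc}=(A(e_k+e_{k^1}))_c\ \text{ if }\Sigma_{kc}=+,\qquad -C_{kc}=(A(e_{k^1}+e_{k^2}))_c\ \text{ if }\Sigma_{kc}=-.\tag{2}$$
If $A$ is copositive, then these numbers are nonnegative by (F1), and $C\in\mathcal{K}$.

Conversely, let $C\in\mathcal{K}$. Then $A(e_v+e_{v'})\ge0$ for every edge. Let $\omega$ be the largest weight of a rung, or 0 if there is none. Copositivity of $C$ gives $\omega\le\tau$. If the support of $r\ge0$ contains no edge, then
$$r^TAr\ \ge\ r_V^TCr_V+(\tau-\omega)\sum_{w\notin V}r_w^2\ \ge\ 0.\tag{3}$$
By Lemma 2.1, $A$ is copositive.

*Proof of (b).* Let $C\in S^1_{\mathcal{E}_0}\cap\mathcal{L}$ have sign pattern $\Sigma$, and put $A=\Phi(C)$. Then $\omega<1$, since otherwise a tied cell would support a minimal zero of $C$. By (3), the support of a zero of $A$ contains an edge or lies in $V$. This yields the stated list of minimal zeros.

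The set $\operatorname{comp}(e_v+e_{v'})$ consists of the indices $w$ listed in (1). Let $u$ be a minimal zero of $C$. Then $V\cap\operatorname{comp}u$ is given by $\mathcal{E}_0$. Let $w\notin V$. If $w$ is adjacent to no element of $\operatorname{supp}u$, then $(Au)_w=\sum_cA_{wc}u_c$ has nonnegative terms. If $w$ is adjacent to $k\in\operatorname{supp}u$, then $(Au)_k=0$, and $(Au)_w=\sum_c(A(e_k+e_w))_cu_c$ again has nonnegative terms. In both cases $\Gamma$, $\Sigma$ and $\operatorname{supp}u$ determine which terms are positive. These rules define $\mathcal{E}$ independently of $C$, and $A\in S^1_\mathcal{E}$.

Conversely, let $A\in S^1_\mathcal{E}$. As the diagonal is 1, a zero supported on an edge $vv'$ is a multiple of $e_v+e_{v'}$. So $A$ satisfies (1), and $A=\Phi(C)$ with $C\in\mathcal{L}$. The numbers in (2) are positive by the definition of $\mathcal{E}$. Finally, the minimal zeros of $C=A_V$ are the minimal zeros of $A$ supported in $V$, so $C\in S^1_{\mathcal{E}_0}$. □

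We apply the lemma to block-diagonal matrices. An *elementary system* consists of variables $\xi_1,\dots,\xi_\nu$ and constraints of the following two types, with each variable occurring at least once.

**(P)** $y=ax$, $\|x\|<1$, and the rows $a_l$ of $a$ are Euclidean unit vectors. Here $a$ is an $s\times r$ array of variables with $r\ge2$, and $y$ is a vector of variables. Each entry of $x$ is a variable or 0.

**(Q)** A quadratic form $Q$ is positive on $(\mathbb{R}^{W}\times\mathbb{R}_+^{W'})\setminus\{0\}$. Its matrix has unit diagonal, and each off-diagonal entry is $0$ or $\pm\xi_i$. The plus sign does not occur in $Q_{W'}$.

Variables which occur in some array $a$ are called *parameters*. A *solution* is a positive vector $\xi$ satisfying the constraints. In a *weak solution* the parameters are positive, the other variables are nonnegative, and the strict inequalities in (P) and (Q) are relaxed to non-strict ones. The constraints imply $\xi_i<1$ for solutions and $\xi_i\le1$ for weak solutions. For (Q) this is seen on the $2\times2$ principal submatrices.

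The *size* of the system is the sum of the numbers $r+s$ and $|W|+|W'|$ over all constraints, plus the number of occurrences of those variables which occur more than once.

**Lemma 3.2.** *For every elementary system there are an order $N=O(\mathrm{size})$, a collection $\mathcal{E}$ computable in polynomial time, and a polynomial map $\xi\mapsto A(\xi)\in\mathcal{S}^N$ with the following properties.*

*(a) $A(\xi)$ has unit diagonal and is affine in the non-parameters. Each $-\xi_i$ is one of its entries.*

*(b) $A$ maps the set of solutions onto $S^1_\mathcal{E}$. Up to scaling, the minimal zeros of $A(\xi)$ are fixed vectors $e_v+e_{v'}$ and, for each row $a_l$ of each constraint (P), one vector with non-zero entries $(1,a_l)$.*

*(c) For fixed positive values of the parameters with unit rows $a_l$, the matrices $A(\xi)$ of the weak solutions generate a face of $\mathcal{COP}^N$.*

*Proof.* Let $C(\xi)$ be the direct sum of the following blocks, and let $V$ be its index set.

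For a constraint (P) take the block with indices $j=1,\dots,r$, $l=1,\dots,s$, $+$ and $-$ given by
$$\begin{pmatrix}\mathrm{Id}&-a^T&-x&x\\-a&H&y&-y\\-x^T&y^T&1&-1\\x^T&-y^T&-1&1\end{pmatrix},\qquad H_{ll}=1,\quad H_{ll'}=\langle a_l,a_{l'}\rangle\ \ (l\neq l').$$
For a weak solution this is the Gram matrix of the vectors $(e_j,0)$, $(-a_l,0)$ and $\pm(-x,\sqrt{1-\|x\|^2})$. Its kernel contains $e_l+\sum_ja_{lj}e_j$ and $e_++e_-$. If $\|x\|<1$, these vectors generate all its zeros.

For a constraint (Q) take the matrix of the form $Q(w^+-w^-,w')$ in the variables $w^\pm\in\mathbb{R}^W$, $w'\in\mathbb{R}^{W'}$. It is copositive for a weak solution. Its kernel contains $e_{i^+}+e_{i^-}$ for $i\in W$, and for a solution these vectors generate all its zeros.

For each variable $\xi_i$ which occurs more than once take a $2\times2$ block, its *hub*, with unit diagonal and off-diagonal entry $-\xi_i$.

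Let $\Sigma$ be the sign pattern of $C(\xi)$ for $\xi>0$. Every occurrence of $\xi_i$ yields an entry $-\xi_i$ in its block. We tie this entry to the hub of $\xi_i$, if there is one. Denote the kernel vectors listed above by $u^\alpha$, and put $\mathcal{E}_0=\{(\operatorname{supp}u^\alpha,V)\}$. No tied cell is among these supports. Lemma 3.1 provides $\Phi$ and $\mathcal{E}$, and we set $A(\xi)=\Phi(C(\xi))$. Then (a) holds. Weak solutions give $C(\xi)\in\mathcal{K}$, and solutions give $C(\xi)\in S^1_{\mathcal{E}_0}$.

Conversely, let $C\in\mathcal{K}$ have unit diagonal and nonnegative kernel vectors with the supports listed in $\mathcal{E}_0$. The ties allow us to read off $\xi$ consistently. A kernel vector with two-element support forces the two rows to be opposite. Hence the blocks of type (Q) have the required form, with $Q$ nonnegative on its domain.

In a block of type (P), scale the kernel vector containing $l$ so that its $l$-th entry is 1. The rows $j$ show that its other entries are $a_{lj}$, which are therefore positive. The rows $l$, $l'$ and $+$ give $\|a_l\|=1$, $C_{ll'}=\langle a_l,a_{l'}\rangle$ and $y_l=\langle a_l,x\rangle$. The value of the form at $e_++\sum_jx_je_j$ is $1-\|x\|^2$, so $\|x\|\le1$. Thus $C=C(\xi)$ for a weak solution $\xi$.

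If moreover $C$ has sign pattern $\Sigma$ and lies in $S_{\mathcal{E}_0}$, then $\xi$ is a solution. Indeed, equality in (P) or (Q) would give a zero with free support. This proves (b).

For (c), fix the parameters and hence the $u^\alpha$. By (F1) and Lemma 3.1(a), the matrices $\Phi(C)$ with $C\in\mathcal{K}$ and $Cu^\alpha=0$ for all $\alpha$ form a face. By the above, its elements with unit diagonal are the $A(\xi)$ in question. If $C$ has zero diagonal, then it is entrywise nonnegative, so it vanishes on the cells of sign $-$ and on all rows indexed by some $\operatorname{supp}u^\alpha$. Every cell of sign $+$ lies in such a row. Hence $C=0$, which completes the proof. □

An arbitrary copositivity constraint can be brought into the form (Q).

**Lemma 3.3.** *There is a rational affine map $M\mapsto Q_M$ from $\mathcal{S}^m$ to $\mathcal{S}^{3m}$ with the following properties. It is injective, and if $Q_M$ is nonnegative on $\mathbb{R}^{2m}\times\mathbb{R}^m_+$, then $M$ is copositive. If all $|M_{ij}|<\eta=\frac1{4m}$, then the converse holds, as does the strict version of this equivalence, and $Q_M$ has unit diagonal and a fixed sign pattern admissible in (Q).*

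*Proof.* Put $E=\mathbf 1\mathbf 1^T-\mathrm{Id}$ and $Y=\frac12(\mathrm{Id}+\eta E+M)$. For $v,w\in\mathbb{R}^m$ and $x\in\mathbb{R}^m_+$ consider the form
$$\|v-x\|^2+\|w-x\|^2-2(v-x)^TY(w-x)+x^TMx,$$
whose matrix is
$$Q_M=\begin{pmatrix}\mathrm{Id}&-Y&Y-\mathrm{Id}\\-Y&\mathrm{Id}&Y-\mathrm{Id}\\Y-\mathrm{Id}&Y-\mathrm{Id}&\mathrm{Id}-\eta E\end{pmatrix}.$$
At $v=w=x$ it equals $x^TMx$. If $|M_{ij}|<\eta$, then $Y$ has positive entries and row sums at most $3/4$. This fixes the signs, and it makes the first three terms a positive definite form in $(v-x,w-x)$. □

## 4 Linear sections as faces

Every face of a convex cone is the intersection of the cone with its linear hull. For copositive cones we obtain the converse.

**Theorem 4.1.** *Every section of $\mathcal{COP}^n$ is linearly isomorphic to a face of $\mathcal{COP}^N$ for some $N=O(n^2)$. If all sections of $\mathcal{COP}^n$ are isomorphic to faces of $\mathcal{COP}^N$, then $N\ge(8^{-1/2}-o(1))\,n^2$.*

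*Proof.* Let $K=\mathcal{COP}^n\cap L\ne\{0\}$. Choose $\varepsilon>0$ such that the matrices in the base $K_1=K\cap\{\ell=\varepsilon\}$ have entries of modulus less than $\frac1{4n}$. Write the off-diagonal entries of $Q_M$ which are not identically zero as $\pm\xi_1,\dots,\pm\xi_\nu$, with the signs from Lemma 3.3, and impose (Q). Here $\nu=O(n^2)$.

The constraint (P) with $a=(\xi_0,\xi_0)$, $x=(\xi_0,0)$ and a new output creates a parameter $\xi_0=1/\sqrt2$. The image of the affine space $L\cap\{\ell=\varepsilon\}$ under $M\mapsto(\xi_1,\dots,\xi_\nu)$ is then defined by at most $\nu$ equations $\sum_{j=0}^\nu c_{lj}\xi_j=0$.

For $j=0,\dots,\nu$ impose $z_j=\delta\xi_j$ by a constraint (P) with $a=(\delta,\bar\delta)$ and $x=(\xi_j,0)$. We fix the parameter $\delta$ at $1/(\nu+2)$, so that $\|z\|<1$.

Write a small positive multiple of each $c_l$ as the difference of two positive vectors of norm less than 1. Complete both to unit vectors by one more positive coordinate. Use all these vectors as the rows of a single constraint (P) with $x=(z,0)$, and give the two rows belonging to $c_l$ the same output variable. This imposes the equations. Each entry of this array is a separate parameter which occurs only once, so the system has size $O(n^2)$.

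By Lemma 3.3, the weak solutions with the chosen parameter values form an affine copy of $K_1$. By Lemma 3.2 their image is a base of a face, and this face is isomorphic to $K$. The order can be increased at will by appending zero rows and columns.

For the lower bound put $m=n(n-1)/2$ and $k=\lfloor m/2\rfloor$, with $n\ge4$. The copositive matrices with zero diagonal form an orthant $\mathbb{R}^m_+$. Hence $K_F=\{x\in\mathbb{R}^k\mid Fx\ge0\}$ is isomorphic to a section for every $m\times k$ matrix $F$ of rank $k$. Those $F$ for which $K_F$ has dimension $k$ and $m$ facets form a non-empty open set $\mathcal{U}$.

Consider the semi-algebraic set of pairs $(F,A)\in\mathcal{U}\times\mathcal{COP}^N$ such that $K_F$ is isomorphic to the minimal face of $A$. By assumption it projects onto $\mathcal{U}$, so its dimension is at least $mk$. For fixed $A$, the matrix $F$ is determined up to permutations and positive scalings of its rows and the action of $GL_k$. Therefore
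$$mk\le \tfrac12N(N+1)+m+k^2,$$
which gives the bound. □

**Corollary 4.2.** *Every section of the cone of positive semi-definite $n\times n$ matrices is isomorphic to a face of a copositive cone of order $O(n^2)$. Every pointed polyhedral cone with $m$ facets is isomorphic to a face of a copositive cone of order $O(m)$.*

*Proof.* A matrix $B$ is positive semi-definite if and only if $\left(\begin{smallmatrix}B&-B\\-B&B\end{smallmatrix}\right)$ is copositive. The orthant $\mathbb{R}^m_+$ is a section of a copositive cone of order $O(\sqrt m)$. □

## 5 Universality of the subsets $S_\mathcal{E}$

We now prove the converse of Corollary 2.4.

**Theorem 5.1.** *Let $T$ be the solution set of a copositive system. Then there are an order $N$, a collection $\mathcal{E}$ with $2\le|I_\alpha|\le3$, and a homeomorphism $\Psi:T\to S^1_\mathcal{E}\subset\mathcal{COP}^N$ with the following properties.*

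*(a) $\Psi$ is polynomial in the $p_i$ and $\sqrt{1-p_i^2}$, and affine in $q$. Each coordinate of $\Psi^{-1}$ is the negative of a matrix entry.*

*(b) The minimal zeros of $\Psi(p,q)$ in $\Delta$ are vectors $u^\alpha(p)$, where $p\mapsto(u^\alpha(p))$ is a topological embedding of $(0,1)^d$.*

*(c) For every non-empty fibre, the positive multiples of $\Psi(T_p)$ form the relative interior of a face.*

*If the polynomials are given as sums of monomials with unary exponents, then $\mathcal{E}$ is computable in polynomial time.*

*Proof.* Multiply $M$ by a small positive rational so that the bound in Lemma 3.3 holds on the unit cube. Introduce the moduli of the non-zero off-diagonal entries of $Q_{M(p,q)}$ as further variables $q_j$, and append their defining equations to $G$. These equations are affine in $q$. The condition on $M$ has now become a constraint (Q).

Create a parameter $\rho=1/\sqrt2$ as in the proof of Theorem 4.1. A constraint (P) with $x=(z,0)$ and $a=(p_i,\bar p_i)$ or $a=(\rho,\rho)$ multiplies a variable $z$ by $p_i$ or by $\rho$. It forces $\bar p_i=\sqrt{1-p_i^2}$. A constraint with $a=(\rho,\rho)$ and $x=(\rho z,\rho z')$ computes $(z+z')/2$. For inputs in $(0,1)$ the outputs are in $(0,1)$, and $\|x\|<1$ holds automatically. We include the products $p_i\rho$ and $\rho q_j$, which confines $(p,q)$ to the open unit cube.

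Let $F\ne0$ be a polynomial with nonnegative integer coefficients which is affine in $q$. Each of its monomials, times a power of $\rho$, is obtained from $\rho$ or some $q_j$ by the above multiplications. Expand the coefficients in binary and use $\rho^2=1/2$ to align the scale factors before each addition. In this way we compute $\rho^kF$ for any sufficiently large $k$, and a polynomial number of steps suffices.

Write each equation as $F^+=F^-$ with two such polynomials. Compute $\rho^kF^+$ and $\rho^kF^-$ with a common $k$, and give the two last steps the same output variable.

The solutions $\xi(p,q)$ of the resulting elementary system correspond bijectively to the points of $T$, and they are affine in $q$. The parameters are $\rho$, $p_i$ and $\bar p_i$, and all arrays $a$ have two columns. Put $\Psi(p,q)=A(\xi(p,q))$. Lemma 3.2 gives all claims except (c).

By (b) and (F3), $\Psi(T_p)$ is the set of unit diagonal matrices in the relative interior of a face. This face lies in $\Phi(\mathcal{K})$, so its elements have constant diagonal, which is positive on $S_\mathcal{E}$. This gives (c). □

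Disjunctions are expressed by the following observation. For real numbers $f_1,\dots,f_k$, the form
$$M_f(x_0,\dots,x_k)=\sum_{j=1}^k(x_j+f_jx_0)^2$$
is strictly copositive if and only if some $f_j$ is positive. Also, the substitution $t_i=\frac{2p_i-1}{p_i(1-p_i)}$ identifies $\mathbb{R}^d$ with $(0,1)^d$. After clearing denominators we may hence work in the cube.

**Corollary 5.2.** *Every semi-algebraic set $X$ defined over $\mathbb{Q}$ is semi-algebraically homeomorphic to a moduli space $\mathcal{M}_\mathcal{E}$.*

*Proof.* The complement of $X$ is a finite union of sets given by equations and strict inequalities. Negating, we describe $X$ by finitely many clauses of the form "$g(p)=0$ or some $f_j(p)>0$".

For each clause take one variable $q$, the equation $(2q-1)g(p)=0$, and the form $M_{f(p)}+(2q-1)x_0^2$. If $g(p)=0$, then every $q>1/2$ makes this form strictly copositive. Otherwise $q=1/2$, and the form is strictly copositive exactly if some $f_j(p)>0$. Let $M$ be the direct sum of these forms. Then $T_p\neq\emptyset$ if and only if $p\in X$, and Theorem 5.1(b) applies. □

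By [13, Corollary 2.3], every $S^1_\mathcal{E}$ is the intersection of a real algebraic set with an open semi-algebraic set, both defined over $\mathbb{Q}$. There is no further restriction.

**Corollary 5.3.** *Let $Z\subset\mathbb{R}^d$ be algebraic and $O\subset\mathbb{R}^d$ open and semi-algebraic, both defined over $\mathbb{Q}$. Then there is a set $S_\mathcal{E}$ which consists of extremal matrices and for which $S^1_\mathcal{E}$ is homeomorphic to $Z\cap O$. The homeomorphism and its inverse are restrictions of analytic semi-algebraic maps.*

*Proof.* By the finiteness theorem [5, Theorem 2.7.2], $O$ is a finite union of sets defined by strict polynomial inequalities with real algebraic coefficients. By distributivity it is given by clauses "some $f_j>0$".

Express all coefficients as rational polynomials in one algebraic number $\gamma\in(0,1)$. Treat $\gamma$ as a further coordinate of $p$, fixed by its minimal polynomial and two strict inequalities. Let $G$ consist of all the equations, and let $M$ be the direct sum of the forms $M_f$. This system has $e=0$, so the faces in Theorem 5.1(c) are rays. □

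Supports of cardinality two would not suffice here. Extremal matrices having only such minimal zeros are diagonal scalings of $\{-1,0,1\}$ matrices [12].

### 5.1 Examples

**A reducible and singular subset:** Take $d=2$, $e=0$, $M=1$ and $G=(2p_1-1)(2p_2-1)$. Then $S_\mathcal{E}$ consists of extremal matrices and is homeomorphic to the product of a cross with $\mathbb{R}^N$. So it is not a manifold. For the two cells $\{k,c\}$ which carry $-p_1$ and $-p_2$, consider the polynomials $4A_{kc}^2-A_{kk}A_{cc}$. Their product vanishes on $S_\mathcal{E}$, but neither factor does. Thus $S_\mathcal{E}$ is reducible.

**Failure of the frontier condition:** In the previous example, adjoin to $C(\xi)$ a $3\times3$ block whose off-diagonal cells are tied to the hub of $p_2$. This block is strictly copositive exactly for $p_2<1/2$. It has a positive kernel vector exactly for $p_2=1/2$. Apply Lemma 3.1(b) to the two resulting collections $\mathcal{E}_0$. We obtain collections $\mathcal{E}\neq\mathcal{E}'$ and a single continuous map $\Psi'$ with
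$$S^1_\mathcal{E}=\Psi'(\{p_1=\tfrac12,\ p_2<\tfrac12\}),\qquad S^1_{\mathcal{E}'}=\Psi'(\{p_2=\tfrac12\}).$$
The closure of $S_\mathcal{E}$ contains $\Psi'(\frac12,\frac12)$. It does not contain $\Psi'(\frac14,\frac12)$, where the first of the above polynomials is non-zero. So $S_{\mathcal{E}'}$ meets the boundary of $S_\mathcal{E}$ without being contained in it.

These two examples answer all three questions in [13, Section 4] in the negative.

**The completely positive cone:** Let $\mathcal{CP}^N$ be the dual of $\mathcal{COP}^N$. Following [13], let $S^*_\mathcal{E}$ be the union of the relative interiors of the faces $\mathcal{CP}^N\cap A^\perp$, $A\in S_\mathcal{E}$. We show that $S^*_\mathcal{E}$ need not be open in any algebraic set.

Apply Corollary 5.2 to a set $X\subset(0,1)^2$ which is not locally closed, such as $\{p_1<\frac12\}\cup\{(\frac12,\frac12)\}$. Call a non-empty set $R$ of indices $\alpha$ compatible if $I_\alpha\subset J_\beta$ for all $\alpha,\beta\in R$. By (F1) and (F2), the zeros of $\Psi(p,q)$ are the non-zero vectors $z_R(p,\lambda)=\sum_{\alpha\in R}\lambda_\alpha u^\alpha(p)$ with $\lambda\ge0$ and $R$ compatible. Define a continuous map on $(0,1)^2$ by
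$$\sigma(p)=\sum_{R\text{ compatible}}\ \int_{[0,1]^R}z_R(p,\lambda)z_R(p,\lambda)^T\,d\lambda .$$
For $(p,q)\in T$, a linear functional which is nonnegative on $\mathcal{CP}^N\cap\Psi(p,q)^\perp$ and zero at $\sigma(p)$ vanishes on all generators of this face. Hence $\sigma(p)\in S^*_\mathcal{E}$.

Conversely, let $\sigma(p)$ be orthogonal to some $A\in S_\mathcal{E}$. Then all $u^\alpha(p)$ are zeros of $A$. The zeros on the edges of $\Gamma$ force a constant diagonal. So $A$ is a multiple of some $\Psi(p',q)$, and $p=p'\in X$. Thus $\sigma^{-1}(S^*_\mathcal{E})=X$, and $S^*_\mathcal{E}$ is not locally closed.

## 6 Non-emptiness of $S_\mathcal{E}$

A *skew circuit* is a straight-line program which starts from the constant 1 and uses addition, subtraction, and multiplication by an input variable. Determinants have skew circuits of polynomial size [21]. Consider sentences
$$\exists\,t\in\mathbb{R}^d\ \ \forall\,b\in\{0,1\}^k:\quad\varphi\big(\operatorname{sign}f_1(t,b),\dots,\operatorname{sign}f_s(t,b)\big),\tag{4}$$
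where the $f_i$ are given by skew circuits and $\varphi$ by a Boolean circuit. For $k=0$ their decision problem contains the existential theory of the reals, which defines the class $\exists\mathbb{R}$. For $d=0$ it contains the standard $\Sigma_2^p$-complete problem.

**Theorem 6.1.** *Let $\mathcal{E}$ be given as a list of pairs of incidence vectors. Deciding whether $S_\mathcal{E}\ne\emptyset$ and deciding sentences (4) are equivalent under polynomial-time many-one reductions. Hardness persists for collections with $|I_\alpha|\le3$ for which every matrix in $S_\mathcal{E}$ is extremal.*

*Proof.* We first translate $\mathcal{E}$ into a sentence. The hypotheses of Lemma 2.2 are necessary for non-emptiness and can be checked directly. Let $t$ consist of $A$ and the $u^\alpha$, and let $b$ encode an index set $I$.

If all proper principal submatrices of a symmetric matrix $B$ are strictly copositive, then $B$ fails to be so exactly if $\det B\le0$ and the adjugate of $B$ is entrywise positive [6]. Subsets of free sets are free. So condition 2 of Lemma 2.2 says that no $A_I$ with $I$ non-empty and free has this determinantal property. The required determinants are minors of $DAD+\mathrm{Id}-D$ with $D=\operatorname{diag}(b)$. This yields a sentence (4).

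For the converse we first make the sentence robust, in the manner of [20]. Let $\mathcal{P}$ be the family of all polynomials $f_i(\cdot,b)$. Their degrees, the bit sizes of their coefficients, and $\log|\mathcal{P}|$ are polynomially bounded.

We use the following consequence of effective quantifier elimination [2, Theorem 14.16]. Suppose a subset of $\mathbb{R}$ is defined with $d$ existential quantifiers by $h$ integer polynomials of degree at most $g\geq 2$ and bit size at most $\beta$. Then its non-zero boundary points have modulus at least $2^{-(\beta+\log h)g^{O(d+1)}}$.

It follows that there are $\delta=2^{-2^{k_1}}>\varepsilon=2^{-2^{k_2}}$, with $k_1,k_2$ polynomial in the input size, such that:

- (i) Every sign vector attained by $\mathcal{P}$ is attained at a point with $\|t\|_\infty<1/\delta$ where all non-zero values exceed $\delta$ in modulus.
- (ii) Suppose $\|t\|_\infty\le1/\delta$ and no $|f(t)|$, $f\in\mathcal{P}$, lies in $(\varepsilon,\delta)$. Round the values of modulus at most $\varepsilon$ to zero. Then the resulting sign vector is attained by $\mathcal{P}$.

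For (i), apply the bound to the interval of those $\delta>0$ which work for a given attained sign vector. For (ii), fix $\delta$ and a sign vector $(\sigma_f)$ which is not attained. Consider the set of $\varepsilon\ge0$ for which some $t$ with $\|t\|_\infty\le1/\delta$ satisfies $\sigma_ff(t)\ge\delta$ whenever $\sigma_f\ne0$, and $|f(t)|\le\varepsilon$ whenever $\sigma_f=0$. This set is closed and does not contain 0. Apply the bound to it, now with $\beta=2^{k_1}+\mathrm{poly}$.

Call $b$ a *witness against* $t$ if some $|f_i(t,b)|$ lies in $[\varepsilon,\delta]$, or if none does and $\varphi$ is false on the rounded signs. By (i) and (ii), sentence (4) is true if and only if some $t$ with $\|t\|_\infty<1/\delta$ has no witness against it.

Put $t_i=(2p_i-1)/\delta$. Append to $p$ variables $\theta_0,\dots,\theta_{k_3}$ with $k_3\geq k_2$, and let $G$ consist of the equations $2\theta_0=1$ and $\theta_{j+1}=\theta_j^2$. Then $\delta$ and $\varepsilon$ are coordinates of $p$.

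We express the existence of a witness by a system
$$\Lambda(p)z=\lambda(p),\qquad z\ge0,\qquad z_iz_j=0\quad\text{for }\{i,j\}\in\Pi,\tag{5}$$
of polynomial size, with $\Lambda,\lambda$ affine in $p$. Real unknowns are differences of nonnegative ones, and inequalities receive slack variables. A bit $c$ is given by $c+c'=1$, $cc'=0$. For an affine expression $L$ in the unknowns, the implication "$c=1\Rightarrow L\ge0$" is given by $L+z'\ge0$, $cz'=0$.

Take bits $b_i$ and one real unknown for each step of the skew circuits. Sums and differences are linear equations. A product $v'=t_iv$ reads $\delta v'=(2p_i-1)v$, and a product with $b_i$ is expressed by implications. For each $f_i$ take five bits with sum 1, which place its value in one of the five closed intervals into which $\pm\varepsilon,\pm\delta$ cut the line. Being a witness is a Boolean function of these bits, and its gates are linear inequalities between further bits. This gives (5).

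For a sufficiently large polynomial $k_3$, every witness yields a solution with $\mathbf 1^Tz\le1/\theta_{k_3}$. After adding one unused coordinate to $z$ we may require equality. Then the form
$$M(p)(z)=\big\|\Lambda(p)z-\theta_{k_3}(\mathbf 1^Tz)\lambda(p)\big\|^2+\sum_{\{i,j\}\in\Pi}z_iz_j,$$
a penalty of the kind used in [18], is strictly copositive exactly if there is no witness against $t$. So (4) is true if and only if the copositive system $(G,M)$ is solvable. This system has $e=0$, and Theorem 5.1 completes the reduction. □

In particular, unless $\Sigma_2^p\subset\exists\mathbb{R}$, non-emptiness of $S_\mathcal{E}$ cannot be translated in polynomial time into the solvability of a system of polynomial equations and inequalities.

## 7 Open problems

Our results concern all orders at once, and the faces we construct need not be exposed. This leaves the following questions.

- Is every section of a copositive cone isomorphic to an *exposed* face of a copositive cone?
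- What is the least order in which the sets $S_\mathcal{E}$ fail to be manifolds, or fail to satisfy the frontier condition?
- What is the best constant in the quadratic bound of Theorem 4.1?
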